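# Self-Distillation with Anti-Learning is a Universal Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated self-distillation (SD) trains a chain of models on one dataset. Each model puts weight $\xi$ on its predecessor's predictions and weight $1-\xi$ on the given labels. Das and Sanghavi (2023) found that $\xi>1$, which they called *anti-learning*, can help under label noise. We determine which learning algorithms SD can express for $\ell_2$-regularized logistic regression, and show that an arbitrarily small amount of anti-learning makes it *universal*. Take any measurable algorithm that outputs a linear classifier and respects the symmetries of logistic regression. At every sample size and dimension, SD reproduces its output to any accuracy, up to a positive scale, on all but an arbitrarily small fraction of datasets. It does so with a *data-independent* schedule of hyperparameters in which every $\xi$ is arbitrarily close to 1. In particular, for features of bounded density, SD learns halfspaces under arbitrary label noise with the sample complexity of exact 0–1 loss minimization. The threshold $\xi=1$ is sharp. For every positive rate of random label noise, there is a separable distribution on which every schedule with $\xi\in[0,1]$ has test accuracy close to 0%, while a schedule that slightly exceeds 1 has accuracy close to 100%.

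## 1 Introduction

In *knowledge distillation* [14], a student model is fitted to a teacher's soft predictions as well as to the observed labels. Its loss on one sample is

$$\xi\,\ell\big(y_T,y_S(\theta)\big)+(1-\xi)\,\ell\big(y,y_S(\theta)\big),\tag{1}$$

where $y$ is the observed label, $y_T$ and $y_S(\theta)$ are the two models' predictions, and $\xi$ is the *imitation parameter*. In **self-distillation** (**SD**), the two models share their architecture and their training set. The student can then teach another student, and so on [13].

No new information enters this chain, so it is natural to suspect that SD is a roundabout form of regularization. Das and Sanghavi [11] showed that it can do more. For linear regression, they proved that tuned SD can beat tuned ridge regression, and that the best $\xi$ exceeds 1 when the noise is large. Their experiments also favored $\xi>1$ for the cross-entropy loss. Their theory for that loss, however, covers only $\xi=1$ and equicorrelated features. They asked for results with general $\xi$ and weaker assumptions on the features.

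Behind these questions lies a more basic one: *what can SD with the cross-entropy loss learn, and what does $\xi>1$ add?* We answer it for binary logistic regression. A *schedule* is a finite list of imitation and regularization parameters, fixed before the data are seen. Each schedule defines a learning algorithm, and we identify the closure of this family of algorithms.

**Contributions:**

**(a)** In Section 3, we characterize the expressive power of SD.

- Up to scale, the uniform limits of SD are **exactly** the uniform limits of first-order methods with odd activations (Theorem 1). The approximation is uniform in the sample size and the dimension. It only needs $\xi\in[1-\delta,1+\delta]$, for any $\delta>0$.
- SD is **universal**: it approximates *every* symmetric learning rule on almost every dataset (Theorem 2). The rule need not be iterative, convex or continuous. This is false for the squared loss.

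**(b)** In Section 4, we draw the consequences for test accuracy under label noise.

- For features of bounded density, SD matches the guarantee of 0–1 loss minimization under **arbitrary label noise** (Corollary 1).
- Under random label noise of any given rate below $1/2$, one schedule learns all halfspaces with a given margin and conditioning (Corollary 2).
- The usual range $\xi\in[0,1]$ is **not enough** for either result. It can fail completely, for any number of rounds and any tuning of the regularization (Theorem 3).

## 2 Related Work

For the squared loss, SD always returns a spectral shrinkage estimator, and its power within that class is well understood. Mobahi et al. [20] treat $\xi=1$. Pareek et al. [22] show that $r$ rounds reach the best such estimator for a fixed design of rank $r$ with distinct singular values. Dang et al. [7] prove that one round with unconstrained $\xi$ improves on ridge regression at every non-stationary penalty. Lecoiu et al. [18] let the penalty change between rounds, as we do, and prove asymptotic optimality among spectral shrinkage estimators. The results of [18, 22] are the closest to ours. We show that with the cross-entropy loss, the comparison class grows from spectral estimators to all symmetric rules, at finite sample size.

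For classification, existing analyses of SD use specific data models. These include structured Gram matrices [8, 11, 16] and Gaussian mixtures [25]. For Gaussian mixtures and generalized linear models, Javanmard et al. [15] derive an optimal nonlinear way to combine labels and predictions. We keep the objective (1) unchanged.

Long and Servedio [19] showed that random label noise defeats the minimization of convex potentials. Theorem 3 follows their use of points at different scales, and extends the failure of the logistic loss to arbitrarily long SD chains. Corollary 2 works by simulating the unbiased loss of Natarajan et al. [21]. Gradient-based training is known to emulate general learning algorithms when the algorithm is encoded in a specially designed network [1, 12]. Here the model is linear, every objective is strongly convex, and the algorithm is encoded in two scalars per round.

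Our proof views a schedule as one control that steers all datasets at once, as in ensemble control [2]. Lemma 2 adapts Krener's maximal-rank argument [17] and the symmetry argument of Brunovský [4] and Sussmann [24]. Expansions over trees go back to Butcher [5], and our first-order rules are a special case of those in [6]. Our use of the Stone–Weierstrass theorem parallels its use for graph networks [3]. We prove the versions that we need.

## 3 The Expressive Power of Self-Distillation

**Setting:** A dataset $D$ consists of $n$ pairs $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|x_i\|\le1$. The labels may be corrupted in any way. The model predicts the label $+1$ with probability $(1+\tanh\langle\theta,x\rangle)/2$. This is the usual sigmoid model with $\theta$ rescaled by a factor of 2. We represent a soft label by its mean $q\in[-1,1]$, so the cross-entropy loss at the score $s=\langle\theta,x\rangle$ is

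$$\ell(q,s)=\log(2\cosh s)-qs.$$

Define

$$\mu:=\frac1n\sum_i y_ix_i,\qquad \Sigma:=\frac1n\sum_i x_ix_i^T,\qquad M(\theta):=\frac1n\sum_i x_i\tanh\langle\theta,x_i\rangle .$$

We regard $\Sigma$ as an invertible operator on the span of the features.

**Teacher Model:** For $\lambda_0>0$, the teacher is

$$\theta_0:=\arg\min_\theta\ \frac1n\sum_i\ell(y_i,\langle\theta,x_i\rangle)+\frac{\lambda_0}2\|\theta\|^2 .$$

**Student Models:** For $k=1,\dots,K$, given $\xi_k\in\mathbb R$ and $\lambda_k>0$, the student $\theta_k$ minimizes

$$\frac1n\sum_i\Big[\xi_k\,\ell\big(\tanh\langle\theta_{k-1},x_i\rangle,\langle\theta,x_i\rangle\big)+(1-\xi_k)\,\ell\big(y_i,\langle\theta,x_i\rangle\big)\Big]+\frac{\lambda_k}2\|\theta\|^2 .$$

Since $\ell$ is affine in $q$, this objective is strongly convex for every real $\xi_k$. Its minimizer is determined by

$$M(\theta_k)+\lambda_k\theta_k=\xi_kM(\theta_{k-1})+(1-\xi_k)\mu .\tag{2}$$

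A **schedule** is a list $\pi=(\lambda_0,\xi_1,\lambda_1,\dots,\xi_K,\lambda_K)$, and $\theta^\pi(D):=\theta_K$ is its output. It is a **$\delta$-schedule** if $|\xi_k-1|\le\delta$ for all $k\ge1$. Multiplying $\theta$ by a positive number does not change the classifier. We therefore study the rules $c\,\theta^\pi$, where $c>0$ is also independent of the data.

### 3.1 An Exact Characterization

For $\kappa\in(0,1]$, let $\mathcal D_\kappa$ be the set of all datasets, of any size and dimension, for which the nonzero eigenvalues of $\Sigma$ are at least $\kappa$. A **rule** $A$ assigns to each dataset a vector $A(D)$ in the span of its features. The rules that are bounded on $\mathcal D_\kappa$ form a Banach space $\mathcal B$ with norm $\|A\|:=\sup_{D\in\mathcal D_\kappa}\|A(D)\|$.

The **first-order rules** form the smallest linear space of rules that contains $\mu$ and is closed under the operations

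$$(v_1,\dots,v_k)\ \mapsto\ \frac1n\sum_i x_i\,\varphi\big(\langle v_1,x_i\rangle,\dots,\langle v_k,x_i\rangle\big),\tag{3}$$

where $\varphi:\mathbb R^k\to\mathbb R$ is continuous and odd, i.e., $\varphi(-u)=-\varphi(u)$. Such a rule may store any number of vectors and apply a new nonlinearity at each step. In contrast, SD stores one vector and has one fixed nonlinearity.

**Theorem 1 (What Self-Distillation Can Express).** *Let $\delta>0$ and $A\in\mathcal B$. The following are equivalent, with all limits taken in $\mathcal B$.*

1. *$A$ is a limit of rules $c\,\theta^\pi$ with $c>0$ and $\pi$ a $\delta$-schedule.*
2. *$A$ is a limit of rules $c\,\theta^\pi$ with $c>0$ and $\pi$ an arbitrary schedule.*
3. *$A$ is a limit of first-order rules.*

**Remark 1 (SD Can Change the Loss Function).** Suppose the features are linearly independent, as in the classification model of [11]. Then $y_i=\langle\Sigma^{-1}\mu,x_i\rangle$, and $\Sigma^{-1}\mu$ is a limit of first-order rules. The gradient of any $C^1$ margin loss $\frac1n\sum_i\psi(y_i\langle\theta,x_i\rangle)$ is therefore of the form (3), with $\varphi(a,b)=a\,\psi'(ab)$. So SD reproduces any fixed number of gradient steps on $\psi$, uniformly over such datasets in $\mathcal D_\kappa$. This includes non-convex, noise-robust losses.

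Theorem 1 is proved in Appendix A. The main implication is (3) $\Rightarrow$ (1), and its **key steps** are as follows.

**Step 1 (Details in Appendix A.2).** We track the vector $m_k=M(\theta_k)$. Near $m=0$, changing $\xi$ essentially pushes $m$ along $\mu$. Changing $\lambda$ pushes it along the vector field $-(M+\lambda I)^{-1}$. Rounds with small $\lambda$ are close to the identity map, so they can be analyzed through Lie brackets of these fields. By analytic continuation from $\lambda=0$ to $\lambda=\infty$, we show that the brackets span a dense set of first-order rules.

**Step 2 (Details in Appendix A.3).** Since $\lambda>0$, a round cannot be run backwards, and the usual commutator construction is unavailable. We use the reflection $1-\xi\mapsto\xi-1$ instead. *This is where anti-learning is needed.* We obtain blocks of rounds with $1-\xi_k=\varepsilon t_k$ whose output carries a desired rule at order $\varepsilon^j$.

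**Step 3 (Details in Appendix A.4).** The desired term is hidden under much larger terms of lower order. These are first-order rules of smaller degree. A heavily regularized round shrinks the whole state, after which we cancel them by induction on the degree.

### 3.2 Universality

Let $z_i:=y_ix_i$. By (2), the output of SD depends only on the unordered collection $z_1,\dots,z_n$, and it rotates with them. Fix $n$ and $d$. We call a Borel map $A$ from datasets to $\mathbb R^d$ **symmetric** if it has the same two properties. That is, $A$ is a permutation-invariant function of $(z_1,\dots,z_n)$, and

$$A(Oz_1,\dots,Oz_n)=O\,A(z_1,\dots,z_n)\quad\text{for every orthogonal }O.$$

Reflecting across the span of the features shows that $A(D)$ lies in that span, so $A$ is a rule.

We call a dataset **generic** if:

- **(G1)** the numbers $|\langle z_i,\mu\rangle|$ are nonzero and distinct;
- **(G2)** $\langle z_i,z_l\rangle\ne0$ for all $i,l$;
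- **(G3)** no nonempty subset of the $z_i$ sums to zero.

These conditions hold for $z_i=(i/n)e_1$, and they fail only on the zero sets of finitely many polynomials. Hence Lebesgue-almost all features are generic under every labeling.

**Theorem 2 (Self-Distillation is Universal).** *Fix $n$, $d$ and $\delta>0$, and let $A$ be any symmetric rule.*

**(i)** *Let $\mathcal C\subset\mathcal D_\kappa$ be a compact set of generic datasets on which $A$ is continuous. For every $\alpha>0$, there are a $\delta$-schedule $\pi$ and $c>0$ such that $\|c\,\theta^\pi(D)-A(D)\|\le\alpha$ for all $D\in\mathcal C$.*

**(ii)** *There are $\delta$-schedules $\pi_1,\pi_2,\dots$ and constants $c_1,c_2,\dots>0$ such that*

$$c_k\,\theta^{\pi_k}(D)\to A(D)$$

*for almost every $(x_1,\dots,x_n)$ and every $(y_1,\dots,y_n)$.*

The proof is in Appendix B. It shows that the scores which first-order rules give to a single training point determine the whole dataset up to symmetry.

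**Remark 2 (Symmetry is the Only Constraint).** Every pointwise limit of SD is symmetric wherever it exists, so the class of rules in Theorem 2 cannot be enlarged. Passing from $(x_i,y_i)$ to $z_i$ often loses nothing. For example, if all $\langle x_i,x_l\rangle$ are positive, the Gram matrix of the $z_i$ determines that of the $x_i$, and determines the labels up to renaming the two classes.

**Remark 3 (Cross-Entropy vs. Squared Loss).** With the squared loss, $M(\theta)$ is replaced by $\Sigma\theta$ in (2). Every schedule then sees the data only through $(\Sigma,\mu)$, and Theorem 2 fails. So analyses of the squared loss miss most of what SD can express in classification.

## 4 Learning in the Presence of Label Noise

For a test distribution $\mathcal P$, let $\operatorname{err}(\theta):=\mathbb P_{(x,y)\sim\mathcal P}\big(y\langle\theta,x\rangle\le0\big)$.

### 4.1 With Anti-Learning

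Our first consequence makes no assumption on the labels.

**Corollary 1 (Arbitrary Label Noise).** *There is an absolute constant $C_0$ with the following property. Fix $d$, $\Lambda\ge1$, $\delta>0$, $\epsilon,\beta\in(0,1)$ and $n\ge C_0(d+\log(1/\beta))/\epsilon^2$. Then there is a $\delta$-schedule $\pi$ such that the following holds for every $\mathcal P$ whose feature marginal has density at most $\Lambda$ relative to the uniform distribution on the unit ball. With probability at least $1-\beta$ over $D\sim\mathcal P^n$,*

$$\operatorname{err}(\theta^\pi(D))\le\inf_\theta\operatorname{err}(\theta)+\epsilon .$$

Now consider *random corruption*. The true label is $y^*=\operatorname{sign}\langle\theta^*,x\rangle$ for a unit vector $\theta^*$. The training features are i.i.d., and each training label is flipped independently with probability $p$. Error is measured against the true labels. In this model no density is needed, and one schedule serves all sample sizes and dimensions.

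**Corollary 2 (Random Label Noise).** *Fix $p\in[0,1/2)$, $\delta,\gamma>0$ and $\kappa,\epsilon\in(0,1)$. There are a $\delta$-schedule $\pi$ and a constant $C$ such that the following holds for all $n$, $d$ and $\theta^*$, and all feature distributions on the unit ball. Suppose $|\langle\theta^*,x\rangle|\ge\gamma$ almost surely, and the nonzero eigenvalues of $\mathbb E[xx^T]$ are at least $2\kappa$. Then $\operatorname{err}(\theta^\pi(D))\le\epsilon$ with probability at least $1-C/n$.*

Both corollaries are proved in Appendix C.

### 4.2 With $\xi\in[0,1]$

**Theorem 3 (The Usual Range of $\xi$ is Not Enough).** *Let $p,\epsilon\in(0,1/2)$. There are a constant $C$ and a distribution on the unit disc that has a bounded density and is separable with positive margin, with the following property. Under random corruption of rate $p$, with probability at least $1-C/n$,*

$$\operatorname{err}(\theta^\pi(D))\ge1-\epsilon$$

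***simultaneously for all** schedules $\pi$ whose imitation parameters lie in $[0,1]$.*

The proof, in Appendix D, constructs a convex set that no such schedule can leave.

**Discussion:** Theorem 3 covers the optimally regularized teacher ($K=0$). It also covers schedules that are tuned on the test distribution after seeing the data. On the same distribution, Corollary 2 gives accuracy at least $1-\epsilon$ for large $n$, with all $\xi_k\in[1-\delta,1+\delta]$. The two results together also show that Theorem 2 is false for schedules with $\xi_k\in[0,1]$. Thus, for $b\geq 0$, **SD with imitation parameters in $[0,b]$ is universal if and only if $b>1$.**

## 5 Conclusion

We characterized the learning algorithms that SD of logistic regression can express. Once $\xi$ may exceed 1, symmetry is the only constraint on generic data. With $\xi\in[0,1]$, even random label noise can be fatal.

These results concern expressive power, and they have limitations. We give no bound on the number of rounds. Our schedules pass through very small parameter vectors and rely on exact minimization, so they are not meant for practical use, and we report no experiments. One should not expect efficient schedules for all rules, since learning halfspaces under arbitrary noise is believed to be computationally hard [10]. Whether short $\delta$-schedules exist for Corollary 2 is open. It is also open whether a single value of $\lambda$ suffices, and whether universality holds for three or more classes, where the link function is no longer odd.

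---

# Appendix

**Contents**

- **Appendix A:** Proof of Theorem 1
- **Appendix B:** Proof of Theorem 2
- **Appendix C:** Proofs of Corollaries 1 and 2
- **Appendix D:** Proof of Theorem 3

## A Proof of Theorem 1

### A.1 Preliminaries

All maps below act on $\mathcal B$ dataset by dataset, so every estimate is uniform over $\mathcal D_\kappa$.

**Trees.** For odd $k$, define

$$M_k(v_1,\dots,v_k):=\frac1n\sum_i x_i\prod_{l=1}^k\langle v_l,x_i\rangle,\qquad M_k(v):=M_k(v,\dots,v).$$

This is a symmetric $k$-linear map on $\mathcal B$ of norm at most 1, and $M_1=\Sigma$. For $\|v\|<1$, we have $M(v)=\sum_{k\text{ odd}}h_kM_k(v)$, where the $h_k$ are the Taylor coefficients of $\tanh$. Recall that $h_1=1$ and $h_k\neq0$ for every odd $k$.

We call $\mu$ a *tree* with one leaf. If $v_1,\dots,v_k$ are trees and $k$ is odd, then $M_k(v_1,\dots,v_k)$ is a tree, and its number of leaves is the sum of theirs. Let $V_j$ be the closed span of the trees with at most $j$ leaves, so $V_{-1}=V_0=\{0\}$. Let $V$ be the closed span of all trees. Then:

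- **(V1)** $V_{j-1}=V_{j-2}$ for odd $j$, since every tree has an odd number of leaves.
- **(V2)** $M_k(V_{j_1},\dots,V_{j_k})\subset V_{j_1+\dots+j_k}$.
- **(V3)** $f(\Sigma)$ preserves $V$ and each $V_j$ for every continuous $f$ on $[\kappa,1]$, by polynomial approximation.

Trees are first-order rules. Conversely, a continuous odd function is a uniform limit of odd polynomials on any centered cube, so $V$ is closed under (3). Hence *$V$ is the closure of the first-order rules*.

**One round.** For $\lambda>0$, let

$$R_\lambda:=(M+\lambda I)^{-1},\qquad T_\lambda:=M\circ R_\lambda=I-\lambda R_\lambda .$$

By (2), a round with parameters $\xi=1-t$ and $\lambda$ maps the state $m=M(\theta)$ to

$$T_\lambda\big(m+t(\mu-m)\big),\tag{4}$$

and its student is $R_\lambda(m+t(\mu-m))$. A round is *pure* if $t=0$. A *block* is a finite composition of maps (4) with $|t|\le\delta$.

On each dataset, $M(\theta)=H_\theta\theta$ for a symmetric matrix $0\preceq H_\theta\preceq I$. Also, $\|M(\theta)-\Sigma\theta\|\le\|\theta\|^3/3$. It follows that

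$$\|T_\lambda(w)\|\le\frac{\|w\|}{1+\lambda},\qquad \lambda R_\lambda(w)\to w,\qquad\lambda T_\lambda(w)\to\Sigma w,\tag{5}$$

where the limits are as $\lambda\to\infty$, uniformly for bounded $w$.

**The easy implications.** Clearly, statement 1 implies statement 2. For $w\in V$, the map $\theta\mapsto\theta-(M(\theta)+\lambda\theta-w)/(1+\lambda)$ preserves $V$ and is a contraction with factor $1/(1+\lambda)$. Its fixed point is $R_\lambda(w)$. Thus

$$R_\lambda(V)\subset V.\tag{6}$$

By induction, $\theta^\pi\in V$ for every schedule, so statement 2 implies statement 3. It remains to show that statement 3 implies statement 1.

**Dependence on $\lambda$.** The operator $\Sigma+\lambda I$ is invertible on $\mathcal B$ for every $\lambda>-\kappa$. By the analytic implicit function theorem in Banach spaces [9, §15], the equation $M(\theta)+\lambda\theta=w$ defines $R_\lambda(w)$ as a jointly analytic function near each point $(\lambda,0)$ with $\lambda>-\kappa$. This extends $R_\lambda$ and $T_\lambda$, near $w=0$, to these values of $\lambda$. Both maps are odd in $w$, and $T_0=I$.

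Comparing terms in the equation shows that each Taylor coefficient of $R_\lambda$ in $w$ is a finite linear combination of compositions of the $M_k$ and $(\Sigma+\lambda I)^{-1}$. So these multilinear maps, and those of $T_\lambda$, satisfy (V2).

Differentiating the equation gives $DR_\lambda=(DM+\lambda I)^{-1}$ and $\partial_\lambda R_\lambda=-(DM+\lambda I)^{-1}R_\lambda$, with $DM$ evaluated at $R_\lambda(w)$. Composing with $M$ gives the identity on which the proof rests:

$$\partial_\lambda T_\lambda(w)=-DT_\lambda(w)\,R_\lambda(w).\tag{7}$$

### A.2 Step 1 in Detail

A *vector field* is an analytic map from a neighborhood of $0\in\mathcal B$ to $\mathcal B$. A field $F$ acts on analytic maps by $f\mapsto Df\cdot F$. The commutator of two such operators is the operator of the field $[F,G]:=DG\cdot F-DF\cdot G$.

Let $X$ be the constant field $\mu$. Define odd fields $Z_1,Z_2,\dots$ by the expansion at $\lambda=0$,

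$$-R_\lambda=\sum_{k\ge1}\lambda^{k-1}Z_k .$$

Let $\mathcal L_j$ be the span of the iterated brackets of $X,Z_1,Z_2,\dots$ in which $X$ occurs exactly $j$ times. We include $X$ itself in $\mathcal L_1$.

**Lemma 1 (Brackets Generate All Trees).** *For odd $j$, the closure $W_j$ of $\{B(0):B\in\mathcal L_j\}$ contains every tree with exactly $j$ leaves.*

*Proof.* Consider an iterated bracket of $j$ copies of $X$ and some odd fields $F_1,\dots,F_s$. If each $F_l$ is homogeneous of degree $k_l\ge1$, the bracket is homogeneous of degree $1-j+\sum_l(k_l-1)$, or is zero if that number is negative. So its value at 0 vanishes unless every $k_l\le j$. In general, therefore, its value at 0 is a continuous multilinear function of the *$j$-jets* of the $F_l$, i.e., of their Taylor polynomials of degree $j$.

Let $\mathcal Z$ be the closed span of the $j$-jets of the $Z_k$, in the Banach space of continuous polynomial maps of degree at most $j$. By multilinearity and continuity,

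$$\text{every bracket of $j$ copies of $X$ and elements of $\mathcal Z$ has its value at 0 in $W_j$.}\tag{8}$$

The $j$-jet of $R_\lambda$ is an analytic function of $\lambda\in(-\kappa,\infty)$, and its Taylor coefficients at $\lambda=0$ lie in $\mathcal Z$. A continuous linear functional that vanishes on $\mathcal Z$ thus vanishes on this jet for all $\lambda$. By the Hahn–Banach theorem, the jet of $R_\lambda$ lies in $\mathcal Z$ for **every** $\lambda>0$.

Now put $r=1/\lambda$. We have $R_{1/r}(w)=(I+rM)^{-1}(rw)$, which is analytic at $r=0$. Since $(I+rM)^{-1}=I-rM+O(r^2)$, the part of $R_{1/r}(w)$ of odd degree $k$ in $w$ is

$$r^k\big(\mathbb 1(k=1)\,w-r\,h_kM_k(w)+O(r^2)\big).$$

The Taylor coefficients of the jet in $r$ belong to the closed space $\mathcal Z$. The coefficient of $r$ is the identity field $I$. For odd $k\le j$, the coefficient of $r^{k+1}$ is a polynomial field $Q_k$ whose part of degree $k$ is $-h_kM_k$.

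If $F$ is homogeneous of degree $l$, then $[I,F]=(l-1)F$. By Lagrange interpolation, each homogeneous part of $Q_k$ is a linear combination of $Q_k,[I,Q_k],[I,[I,Q_k]],\dots$. Since $h_k\ne0$, (8) also holds for brackets of $j$ copies of $X$ and fields $M_k$ with $k\le j$.

Finally, for constant fields $v_1,\dots,v_k$,

$$[v_1,[v_2,\dots,[v_k,M_k]]]=k!\,M_k(v_1,\dots,v_k).$$

By induction, every tree with $j$ leaves is a multiple of a bracket of this kind. ∎

### A.3 Step 2 in Detail

We first study a simplified round in which the term $-tm$ of (4) is dropped. Step 3 accounts for the difference. For $t\in\mathbb R^K$ and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_K)$, let $\Psi_{t,\boldsymbol\lambda}$ apply the maps $m\mapsto T_{\lambda_k}(m+t_k\mu)$ for $k=1,\dots,K$ in order.

For analytic $f$, the Taylor series of $f(\cdot+t\mu)$ in $t$ is $e^{tX}f$. By (7), the Taylor series of $f\circ T_\lambda$ in $\lambda$ is $U(\lambda)f$, where

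$$U'(\lambda)=Z(\lambda)U(\lambda),\qquad U(0)=1,\qquad Z(\lambda):=\sum_k\lambda^{k-1}Z_k .\tag{9}$$

Consequently, the Taylor series of $\Psi_{t,\boldsymbol\lambda}(0)$ at $(t,\boldsymbol\lambda)=0$ is obtained by applying

$$P_K(t,\boldsymbol\lambda):=e^{t_1X}U(\lambda_1)\cdots e^{t_KX}U(\lambda_K)\tag{10}$$

to the identity map and evaluating at 0.

We now treat $X$ and the $Z_k$ as non-commuting letters. Give $Z_k$ weight $k$ and $X$ weight 0. In (10), a word with $l$ letters $X$ and weight $k$ has a coefficient that is homogeneous of degree $l$ in $t$ and of degree $k$ in $\boldsymbol\lambda$.

Fix $j$ and $N$. Let $\mathcal A$ be the free associative algebra on these letters, modulo all words with more than $j$ letters $X$ or with weight above $N$. It is finite-dimensional, and the ideal $\mathcal J$ spanned by the nonempty words is nilpotent. Let $\mathfrak g\subset\mathcal J$ be the Lie algebra generated by the letters, and let $G:=\exp\mathfrak g$ be its Lie group. By (9), $U(\lambda)\in G$. So $P_K$ is a polynomial map from $\mathbb R^{2K}$ to $G$.

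Call $g\in G$ *regular* if $g=P_K(t,\boldsymbol\lambda)$, for some $K$, at a point where all $\lambda_k>0$ and $P_K$ is a submersion onto $G$.

**Lemma 2 (An Even Regular Element).** *Some regular element contains only words with an even number of letters $X$.*

*Proof.* We first show that regular elements exist. Choose $K$ and $a\in\mathbb R^{2K}$ to maximize the rank of $dP_K(a)$. Since $P_K$ is polynomial, the points of maximal rank are dense. So we may assume that all $\lambda_k>0$ at $a$. Let

$$E:=P_K(a)^{-1}\operatorname{im}dP_K(a)\subset\mathfrak g.$$

Let $h(b)=P_{K'}(b)$ be any other product. The differential of $(a,b)\mapsto P_K(a)h(b)$ has image

$$P_K(a)\big(E+\operatorname{im}(dh)\,h^{-1}\big)h.$$

By maximality of the rank, $\operatorname{im}(dh)\,h^{-1}\subset E$. Take $h=h_0e^{tX}U(\lambda)$, where $h_0$ is any product of the form (10) with real parameters. Differentiating in $t$ and in $\lambda$ at $t=0$ shows that $E$ contains $h_0Xh_0^{-1}$ and $h_0Z(\lambda)h_0^{-1}$.

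Let $E_0$ be the span of these elements over all $h_0$ and all real $\lambda$. It contains all the letters. Conjugation by $e^{tX}$ or by $U(\lambda)$ maps $E_0$ into itself, hence onto itself. Differentiating gives $[X,E_0]\subset E_0$ and $[Z(\lambda),E_0]\subset E_0$ for all $\lambda$. So $E_0$ is closed under brackets with every letter. Thus $E=E_0=\mathfrak g$, and $P_K(a)$ is regular.

Let $g\mapsto\bar g$ be the automorphism of $\mathcal A$ that sends $X$ to $-X$ and fixes each $Z_k$. It sends $P_K(t,\boldsymbol\lambda)$ to $P_K(-t,\boldsymbol\lambda)$, so it preserves regularity. Products of regular elements are regular as well.

Suppose $g$ is regular and $e:=\bar g-g\in\mathcal J^k$. This always holds for $k=1$. Then $g_1:=g\bar g$ is regular, and

$$\bar g_1-g_1=\bar gg-g\bar g=e(g-1)-(g-1)e\in\mathcal J^{k+1}.$$

After finitely many repetitions, we obtain a regular $g$ with $\bar g=g$. ∎

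Let $b_k(t,\boldsymbol\lambda)$ be the coefficient of $\varepsilon^k$ in $\Psi_{\varepsilon t,\boldsymbol\lambda}(0)$.

**Lemma 3 (Realizing a Bracket).** *Let $j$ be odd, $B\in\mathcal L_j$ and $\alpha>0$. There are $K$, $t\in\mathbb R^K$ and $\boldsymbol\lambda\in(0,\infty)^K$ with $\sum_k\lambda_k\le\alpha$ and $\|b_j(t,\boldsymbol\lambda)-B(0)\|\le\alpha$.*

*Proof.* Write $B=\sum_{k<N}B_k$ for some $N$, where $B_k$ is a combination of brackets of weight $k$. Let $g$ be given by Lemma 2 for these $j$ and $N$. For $\tau>0$, set

$$B^\tau:=\sum_{k<N}\tau^{N-k}B_k\in\mathfrak g.$$

Each word of $B^\tau$ has exactly $j$ letters $X$, so $\exp B^\tau=1+B^\tau$ in $\mathcal A$. Also, $B^\tau\to0$ as $\tau\to0$. Since $g$ is regular, for small $\tau$ we can solve

$$P_K(t^\tau,\boldsymbol\lambda^\tau)=g+gB^\tau$$

with $K$ fixed, $(t^\tau,\boldsymbol\lambda^\tau)$ bounded, and all $\lambda_k^\tau>0$.

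As $j$ is odd, $g$ has no word with exactly $j$ letters $X$. So the part of $g+gB^\tau$ with $j$ letters $X$ is $g_0B^\tau$, where $g_0$ is the $X$-free part of $g$. Note that $g_0$ equals 1 plus words of positive weight.

Replacing $\boldsymbol\lambda^\tau$ by $\tau\boldsymbol\lambda^\tau$ multiplies each word of weight $k$ by $\tau^k$. This turns $g_0B^\tau$ into $\tau^NB+O(\tau^{N+1})$.

The function $b_j$ is a homogeneous polynomial of degree $j$ in $t$, with coefficients analytic at $\boldsymbol\lambda=0$. The words of weight at most $N$ give its Taylor polynomial of degree $N$ in $\boldsymbol\lambda$. At the point $(t^\tau,\tau\boldsymbol\lambda^\tau)$, the remainder is $O(\tau^{N+1})$. Applying $B$ to the identity map gives the field $B$ itself. Therefore

$$b_j(t^\tau,\tau\boldsymbol\lambda^\tau)=\tau^NB(0)+O(\tau^{N+1}).$$

Take $t=\tau^{-N/j}t^\tau$ and $\boldsymbol\lambda=\tau\boldsymbol\lambda^\tau$ with $\tau$ small enough. ∎

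### A.4 Step 3 in Detail

We return to the true rounds (4). The next lemma says that a block can add any element of $V_j$ to a sufficiently small stored state. The price is a fixed power of $\Sigma$. It is essential that this power does not depend on the accuracy.

**Lemma 4 (Adding a Rule to the State).** *Let $j=2q+1$, $v\in V_j$ and $L,\alpha>0$. For every sufficiently small $\eta>0$, there are a block $\Phi$ and $c>0$ such that*

$$\|c\,\Phi(\eta u)-\Sigma^q(u+v)\|\le\alpha\qquad\text{for all }u\in\mathcal B\text{ with }\|u\|\le L .$$

*Proof.* We use induction on $q$.

*Producing $v$.* By Lemmas 1 and 3, we can fix $t$, $\boldsymbol\lambda$ and $v'\in V_{j-2}$ such that

$$\|b_j(t,\boldsymbol\lambda)+v'-v\|\le\frac\alpha8,\qquad \frac L\kappa\sum_k\lambda_k\le\frac\alpha8 .\tag{11}$$

Let $\Phi_\varepsilon$ be the composition of the rounds (4) with parameters $(\varepsilon t_k,\lambda_k)$. It is a block for small $\varepsilon$. Write $\Phi_\varepsilon(0)=\sum_{k\ge1}\varepsilon^ka_k$ and $b_k=b_k(t,\boldsymbol\lambda)$. We claim that

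$$a_k,b_k\in V_k\quad\text{and}\quad a_k-b_k\in V_{k-1}\qquad\text{for all }k.\tag{12}$$

We check that these relations between the true and the simplified state hold after each round. Initially both states are zero. In round $l$, adding $\varepsilon t_l\mu$ to both states preserves (12). The extra term $-\varepsilon t_lm$ changes the $k$-th coefficient of the true state by an element of $V_{k-1}$, so it preserves (12) too. Finally, $T_{\lambda_l}$ preserves (12), because its Taylor coefficients are multilinear and satisfy (V2).

The map $(\varepsilon,m)\mapsto\Phi_\varepsilon(m)$ is analytic near $(0,0)$. Its derivative in $m$ at that point is

$$J=\prod_k\Sigma(\Sigma+\lambda_kI)^{-1},\qquad\text{and}\qquad\|J-I\|\le\sum_k\lambda_k/\kappa.$$

Put $\varepsilon=\eta^{1/j}$. Then, uniformly over $\|u\|\le L$,

$$\Phi_\varepsilon(\eta u)=\sum_{k\le j}\varepsilon^ka_k+\eta Ju+O(\varepsilon^{j+1}).$$

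Define

$$w_0:=\sum_{k<j}\varepsilon^ka_k+\eta\,(a_j-b_j-v').$$

This rule does not depend on $u$. By (12) and (V1), it lies in $V_{j-2}$. By (11), for all sufficiently small $\eta$,

$$\|\Phi_\varepsilon(\eta u)-w_0-\eta(u+v)\|\le\frac{\alpha\eta}2\qquad\text{for all }\|u\|\le L.\tag{13}$$

If $q=0$, then $w_0=0$, and we take $\Phi=\Phi_\varepsilon$ and $c=1/\eta$.

*Cancelling $w_0$.* Let $q\ge1$, and **fix** any sufficiently small $\eta$ as above. This fixes $w_0$. The states $w=\Phi_\varepsilon(\eta u)$ with $\|u\|\le L$ have norm at most some $L'$. Apply the induction hypothesis to the rule $-\Sigma w_0\in V_{j-2}$, with radius $L'$ and accuracy $\alpha\eta/4$.

Choose $\lambda$ so large that its conclusion holds at scale $1/\lambda$, with a block $\Phi'$ and a constant $c'$. By (5), we may also require

$$\|\lambda T_\lambda(w)-\Sigma w\|\le\alpha\eta/4\qquad\text{for all }\|w\|\le L'.$$

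Again by (5), $u':=\lambda T_\lambda(w)$ has norm at most $L'$. Since $T_\lambda(w)=u'/\lambda$ and $\|\Sigma\|\le1$,

$$\big\|c'\,\Phi'(T_\lambda(w))-\Sigma^q(w-w_0)\big\|\le\frac{\alpha\eta}4+\big\|\Sigma^{q-1}(u'-\Sigma w)\big\|\le\frac{\alpha\eta}2 .$$

Together with (13), this proves the lemma for $\Phi=\Phi'\circ T_\lambda\circ\Phi_\varepsilon$ and $c=c'/\eta$. ∎

**Completing the proof of Theorem 1.** Let $A\in V$ and $\alpha>0$. Choose $j=2q+1$ and $v\in V_j$ with $\|A-v\|\le\alpha$. By (V3), $\Sigma^{-q}v\in V_j$. Apply Lemma 4 to this rule with $L=\alpha$, and fix the resulting $\eta$, $\Phi$ and $c$. The schedule has three phases.

1. Train the teacher with $\lambda_0=1$, and then run pure rounds with $\lambda=1$. The teacher's state has norm at most 1. By (5), each pure round at least halves the norm. So after a number of rounds depending only on $\eta\alpha$, the state is $\eta u$ with $\|u\|\le\alpha$.
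2. Run the block $\Phi$. The new state $m$ satisfies $\|cm-v\|\le2\alpha$.
3. Run one pure round with a large $\lambda$. Its student is $\theta^\pi=R_\lambda(m)$. By (5), we can ensure that $\|c\lambda\,\theta^\pi-cm\|\le\alpha$.

This is a $\delta$-schedule, and $\|c\lambda\,\theta^\pi-A\|\le4\alpha$. ∎

## B Proof of Theorem 2

For a dataset $D$ and a point $w\in\{\pm z_1,\dots,\pm z_n\}$, the *profile* of $(D,w)$ is the family of numbers $\langle v(D),w\rangle$, indexed by the first-order rules $v$.

**Lemma 5 (One Profile Determines the Dataset).** *Let $D$ and $D'$ be generic datasets of $n$ points in $\mathbb R^d$. Suppose $(D,w)$ and $(D',w')$ have the same profile. Then some orthogonal matrix $O$ maps $(z_1,\dots,z_n)$ to a permutation of $(z'_1,\dots,z'_n)$ and maps $w$ to $w'$.*

*Proof.* Let $s_l:=|\langle z_l,\mu\rangle|$, and choose $w_l\in\{\pm z_l\}$ so that $\langle w_l,\mu\rangle=s_l$. Define $s'_l$ and $w'_l$ in the same way for $D'$. We have $\langle\mu,w\rangle=\langle\mu',w'\rangle$. After negating both points if necessary, we may assume $w=w_i$ and $w'=w'_{i'}$ with $s_i=s'_{i'}$.

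Fix $l$. Choose a continuous odd $\varphi$ with $\varphi(s_l)=1$ that vanishes at all other values among $s_1,\dots,s_n,s_1',\dots,s_n'$. For a first-order rule $v$, the rule

$$\tilde v:=\sum_k x_k\,\varphi(\langle\mu,x_k\rangle)^2\,\langle v,x_k\rangle$$

is also first-order, as $n$ is fixed. By (G1), $\tilde v(D)=\langle v(D),w_l\rangle w_l$. Similarly, $\tilde v(D')=\langle v(D'),w'_{l'}\rangle w'_{l'}$ if there is an index $l'$ with $s'_{l'}=s_l$. Otherwise $\tilde v(D')=0$.

For $v=\mu$, we get $\langle\tilde v(D),w_i\rangle=s_l\langle w_l,w_i\rangle$, which is nonzero by (G2). Since the profiles agree, $l'$ exists and

$$\langle w_l,w_i\rangle=\langle w'_{l'},w'_{i'}\rangle\ne0 .$$

For general $v$, we divide the equality $\langle\tilde v(D),w_i\rangle=\langle\tilde v(D'),w'_{i'}\rangle$ by this number. This shows that $(D,w_l)$ and $(D',w'_{l'})$ have the same profile.

By (G1), $l\mapsto l'$ is a permutation. Repeating the argument with each $l$ in place of $i$ shows that the Gram matrices of $(w_l)$ and $(w'_{l'})$ agree. So there is an orthogonal $O$ with $Ow_l=w'_{l'}$ for all $l$. In particular, $Ow=w'$.

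The vectors $O\mu$ and $\mu'$ lie in the span of the $w'_{l'}$ and have the same inner products with them. Hence $O\mu=\mu'$. We also know that $z'_{l'}=\pm Oz_l$. Summing over $l$ shows that the $z_l$ for which the sign is negative sum to zero. By (G3), there are none. ∎

**Proof of (i).** Consider the compact space $\Omega:=\mathcal C\times\{1,\dots,n\}\times\{\pm1\}$. For a rule $v$, let

$$f_v(D,i,s):=\langle v(D),sz_i\rangle.$$

This function is continuous when $v$ is first-order and when $v=A$. By Lemma 5 and the symmetry of $A$, the function $f_A$ agrees at any two points of $\Omega$ that no first-order $f_v$ separates.

Apply the Stone–Weierstrass theorem to the quotient of $\Omega$ that identifies such points. It gives first-order rules $v_1,\dots,v_k$ and a polynomial $\varphi$ such that

$$|f_A-\varphi(f_{v_1},\dots,f_{v_k})|\le\kappa\alpha/2\quad\text{on }\Omega.$$

All the $f_v$ are odd in $s$, so we may replace $\varphi$ by its odd part.

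Let $v$ be the rule (3) for this $\varphi$. Since $\Sigma A=\frac1n\sum_ix_i\langle A,x_i\rangle$, we have $\|v(D)-\Sigma A(D)\|\le\kappa\alpha/2$ on $\mathcal C$. So $\Sigma^{-1}v$ is within $\alpha/2$ of $A$ on $\mathcal C$. It belongs to $V$ by (V3), and Theorem 1 finishes the proof.

**Proof of (ii).** Let $\nu$ be the law of a dataset whose features are uniform in the ball and whose labels are uniform, all independently. Almost every dataset is generic, and every dataset lies in some $\mathcal D_\kappa$. By Lusin's theorem, there are compact sets $\mathcal C_k\subset\mathcal D_{\kappa_k}$ of generic datasets such that $\nu(\mathcal C_k)\ge1-2^{-k}$ and $A$ is continuous on $\mathcal C_k$.

Apply (i) to $\mathcal C_k$ with $\alpha=1/k$. By the Borel–Cantelli lemma, $\nu$-almost every dataset lies in all but finitely many $\mathcal C_k$. Since there are finitely many labelings, this proves (ii). ∎

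## C Proofs of Corollaries 1 and 2

**Proof of Corollary 1.** We construct a symmetric minimizer of the training error. Fix a dense sequence $u_1,u_2,\dots$ in the unit sphere.

Let $D$ be generic with features spanning $\mathbb R^d$. This holds almost everywhere, since we may assume $n\ge d$. Sort the $z_i$ by $|\langle z_i,\mu\rangle|$ and apply the Gram–Schmidt process, skipping dependent vectors. This gives an orthogonal matrix $O(D)$. Let $A(D):=O(D)u_k$, where $k$ is the first index minimizing

$$\#\{i:\langle O(D)u_k,z_i\rangle\le0\}.$$

On all other datasets, let $A(D):=0$. This rule is Borel and symmetric. The set of unit vectors with minimal training error is open, so $A(D)$ belongs to it.

Homogeneous halfspaces have VC dimension $d$. By the VC uniform convergence bound [23, Theorem 6.8], for $C_0$ large enough, all training errors are within $\epsilon/4$ of the corresponding test errors with probability at least $1-\beta/2$. On this event, $\operatorname{err}(A(D))\le\inf_\theta\operatorname{err}(\theta)+\epsilon/2$.

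Choose $\alpha>0$ so that a slab $\{|\langle u,x\rangle|\le\alpha\}$ with $\|u\|=1$ has uniform measure at most $\epsilon/(2\Lambda)$. If $\|A(D)\|=1$ and $\|c\,\theta^\pi(D)-A(D)\|\le\alpha$, the two classifiers agree outside such a slab. Their errors then differ by at most $\epsilon/2$.

By Theorem 2(ii), some $\delta$-schedule achieves this outside a set of $\nu$-measure $(2\Lambda)^{-n}\beta/2$. The law $\mathcal P^n$ has density at most $(2\Lambda)^n$ relative to $\nu$. A union bound finishes the proof. ∎

**Proof of Corollary 2.** Let

$$r:=\frac{\log(16/\epsilon)}{2\gamma},\qquad\omega:=\frac{\epsilon}{8r^2},\qquad A:=R_\omega\Big(\frac{\mu}{1-2p}\Big).$$

By (6) and Theorem 1, there are a $\delta$-schedule $\pi$ and $c>0$ with $\|c\,\theta^\pi-A\|\le1/2$ on $\mathcal D_\kappa$.

Let $\bar\theta$ minimize the clean population objective

$$F(\theta):=\mathbb E\log\big(1+e^{-2y^*\langle\theta,x\rangle}\big)+\frac\omega2\|\theta\|^2.$$

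Then $F(\bar\theta)\le F(r\theta^*)\le e^{-2r\gamma}+\omega r^2/2=\epsilon/8$. Since $\log(1+e^{-2})>1/8$, Markov's inequality gives

$$\mathbb P\big(y^*\langle\bar\theta,x\rangle\le1\big)\le\epsilon .\tag{14}$$

The random vector $e:=M(\bar\theta)+\omega\bar\theta-\mu/(1-2p)$ has mean $\nabla F(\bar\theta)=0$. It satisfies $\mathbb E\|e\|^2\le4/((1-2p)^2n)$. Strong convexity gives $\|A(D)-\bar\theta\|\le\|e\|/\omega$. So $\|A(D)-\bar\theta\|\le1/2$ except with probability at most $16/((1-2p)^2\omega^2n)$.

The features lie almost surely in the range of $\mathbb E[xx^T]$, and $\mathbb E\|\Sigma-\mathbb E[xx^T]\|_F^2\le1/n$. So $D\in\mathcal D_\kappa$ except with probability at most $1/(\kappa^2n)$.

Outside these two events, $\|c\,\theta^\pi(D)-\bar\theta\|\le1$. Then (14) gives $\operatorname{err}(\theta^\pi(D))\le\epsilon$. ∎

## D Proof of Theorem 3

In this section, subscripts 1 and 2 denote coordinates, and $\mathbf e_1,\mathbf e_2$ is the standard basis.

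**The distribution.** Define $R>0$ by $\tanh R=1-p/2$, and let

$$g:=\frac{\tanh R}R\in(0,1),\qquad\rho:=\min\Big(\frac{g^2}8,\frac p{4R}\Big),\qquad a_1:=\frac\epsilon2,\qquad a_2:=\frac{ga_1}4 .$$

Let $b$ be the unit vector along $(-5/g,1)$, and let $\zeta>0$ be small. Draw $z$ uniformly from one of three discs of radius $\zeta^2$. Their centers are $(1-\zeta)\mathbf e_1$, $(1-\zeta)\mathbf e_2$ and $\zeta b$. They are chosen with probabilities $a_1$, $a_2$ and $1-a_1-a_2$. Let $y^*$ be an independent uniform sign, and let $x:=y^*z$.

The vector $(1,6/g)$ has positive inner product with $\mathbf e_1$, $\mathbf e_2$ and $b$. So for small $\zeta$, the distribution is separable with positive margin.

**A good event.** Define the convex set

$$\Delta:=\{u\in\mathbb R^2:\ u_1>0,\ \ |u_2|\le2u_1,\ \ \|u\|_\infty\le1-p\}.$$

For $l=1,2$, write

$$u_l(\theta):=\frac{(M(\theta))_l}{a_l}=\tanh\theta_l+e_l(\theta).$$

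Consider the event that

$$\Big(\frac{\mu_1}{a_1},\frac{\mu_2}{a_2}\Big)\in\Delta\qquad\text{and}\qquad\|e(\theta)\|_\infty\le\rho\|\theta\|_\infty\ \text{ for all }\theta.\tag{15}$$

Every draw of $z$ is within $2\zeta$ of $\mathbf e_1$, $\mathbf e_2$ or $0$. The map $x\mapsto x\tanh\langle\theta,x\rangle$ is even and is $2\|\theta\|$-Lipschitz on the unit disc. Hence $M(\theta)$ is within $4\zeta\|\theta\|$ of $(\hat a_1\tanh\theta_1,\hat a_2\tanh\theta_2)$, where $\hat a_l$ is the empirical frequency of disc $l$.

Also, $\mathbb E\mu$ is within $2\zeta$ of $(1-2p)(a_1,a_2)$, and $(1-2p,1-2p)$ is an interior point of $\Delta$. So for a small fixed $\zeta$, Chebyshev's inequality for $\hat a_1$, $\hat a_2$ and $\mu$ shows that (15) holds with probability at least $1-C/n$.

**Lemma 6 (An Invariant Set).** *Assume (15). Let $\lambda>0$ and $t\in\Delta$, and let $\theta$ solve*

$$u_l(\theta)+\frac\lambda{a_l}\theta_l=t_l,\qquad l=1,2.$$

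*Then $u(\theta)\in\Delta$, $\theta_1>0$ and $|\theta_2|\le4\theta_1/g$.*

*Proof.* The vector $\theta$ minimizes a strongly convex function whose $l$-th partial derivative is $a_l(u_l(\theta)-t_l)+\lambda\theta_l$. On the face $\theta_l=R$ of the square $[-R,R]^2$, we have

$$u_l(\theta)-t_l\ge(1-p/2)-p/4-(1-p)>0.$$

On the opposite face, the derivative is negative in the same way. So the minimizer over the square is interior, and it is the global minimizer. Thus $S:=\|\theta\|_\infty\le R$. Also $S>0$, since $t\ne0$.

Write $\tanh\theta_l=g_l\theta_l$ with $g_l\in[g,1]$, and let $k_l:=g_l+\lambda/a_l\ge g$. Then $t_l=k_l\theta_l+e_l$. From $|t_2|\le2t_1$ and $3\rho\le g/2$, we get

$$k_2|\theta_2|\le2k_1\theta_1+\frac g2S .\tag{16}$$

If $\theta_1\le0$, then (16) gives $gS\le gS/2$, which is false. So $\theta_1>0$.

If $|\theta_2|\ge\theta_1$, then $S=|\theta_2|$, and (16) gives $|\theta_2|\le4(k_1/k_2)\theta_1$. Since $a_2\le a_1$, we have $k_1/k_2\le1/g$. In all cases, therefore, $S\le4\theta_1/g$. It follows that

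$$|e_l|\le\rho S\le\frac{g\theta_1}2\qquad\text{and}\qquad u_1\ge\frac{g\theta_1}2>0 .$$

Suppose $|u_2|>2u_1$. Then $|u_2|>g\theta_1\ge2|e_2|$. So $\theta_2$ has the sign of $u_2$, and $|\theta_2|\ge|u_2|-|e_2|>g\theta_1/2$. Using $a_2=ga_1/4$, we obtain

$$|t_2|=|u_2|+\frac\lambda{a_2}|\theta_2|>2u_1+\frac{2\lambda}{a_1}\theta_1=2t_1,$$

which contradicts $t\in\Delta$.

Finally, suppose $|u_l|>1-p$ for some $l$. Since $|e_l|\le p/4$, the coordinate $\theta_l$ has the sign of $u_l$. Then $|t_l|\ge|u_l|>1-p$, again a contradiction. Hence $u(\theta)\in\Delta$. ∎

**Completing the proof of Theorem 3.** Assume (15), and take any schedule with all $\xi_k\in[0,1]$. The teacher solves the equation of Lemma 6 with $t=(\mu_1/a_1,\mu_2/a_2)\in\Delta$. By (2), each student solves it with $t$ equal to a convex combination of this point and the vector $u(\theta)$ of its predecessor. Since $\Delta$ is convex, Lemma 6 applies in every round.

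So the output satisfies $\theta_1>0$ and $|\theta_2|\le4\theta_1/g$. On this cone, $-5\theta_1/g+\theta_2\le-\theta_1/g$. Hence $\langle\theta,b\rangle\le-c_g\|\theta\|$ for some $c_g>0$ that depends only on $g$.

If $\zeta$ was also chosen smaller than $c_g$, then $\langle\theta,z\rangle<0$ on the whole third disc. Therefore

$$\operatorname{err}(\theta^\pi(D))\ge1-a_1-a_2\ge1-\epsilon .$$

∎
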